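# THE DANILIN-PSCHENICHNIJ METHOD WITHOUT THE DETERMINANT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The modified Danilin-Pschenichnij method is studied with the preceding iterate as the auxiliary point, and with difference vectors that are linearly independent but not uniformly so. For every $n\ge3$ and every distribution of nondegenerate starting simplices in a small ball, a $C^\infty$ function with Hessian arbitrarily close to the identity is constructed on which the method, with probability arbitrarily close to one, takes unit steps and converges to a nonoptimal point. For $n=2$, on strongly convex $C^2$ functions, every well-defined run with descent directions and geometric backtracking converges to the optimal solution. This convergence can be arbitrarily slow with probability arbitrarily close to one.*

2020 *Mathematics Subject Classification*: 90C30, 90C53, 65H10

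## 1. Introduction

We study the problem

$$(1)\quad \min\{\varphi(x)\mid x\in R^n\}$$

for a strongly convex function $\varphi$ of class $C^2$, with optimal solution $x^*$.

The Danilin-Pschenichnij method [10] approximates the Hessian by gradient differences along $n$ vectors. Đuranović-Miličić [4] gave it a new step-size algorithm and proved superlinear convergence. One of the hypotheses is that the determinants of the normalized vectors stay away from zero. This can be enforced by evaluating a second gradient in each iteration, at an auxiliary point. Using the preceding iterate instead halves the number of gradients, and one might hope that the step-size algorithm and a random start make the determinant condition unnecessary.

We show that they do not, and that what is lost depends on the dimension. For $n=1$ the condition is automatic. For $n=2$ convergence survives under the other hypotheses, but no rate does (Theorem 2). For $n\ge3$ the iterates can converge to a nonoptimal point (Theorem 1). Both failures occur on open sets of starts of nearly full probability, for $C^\infty$ functions with condition number arbitrarily close to one.

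These functions are specially constructed and depend on the distribution of the start. We make no claim about generic functions. For $n\ge3$ we also obtain one $C^2$ function whose failing starts have upper density one at $x^*$.

## 2. Preliminaries

Write $g_k=\nabla\varphi(x_k)$, and let $H(x)$ be the Hessian. Given auxiliary points $y_k=x_k+r_k$, the method is

$$(2)\quad x_{k+1}=x_k-\alpha_kp_k,\qquad p_k=A_k^{-1}g_k,\qquad A_kr_j=\nabla\varphi(y_j)-g_j\quad(k-n<j\le k).$$

Let $D_k$ be the matrix with columns $r_j/\|r_j\|$, $k-n<j\le k$. Let $0<\epsilon<\frac12$ and $0<\delta_1<\delta_2$, and let the function $d$ satisfy $\delta_1t\le d(t)\le\delta_2t$ for $t\ge0$. The step-size algorithm of [4] starts from $\bar\alpha_k=\min\{d(\langle g_k,p_k\rangle)/\|p_k\|^3,1\}$ and reduces $\alpha$ until

$$(3)\quad \varphi(x_k)-\varphi(x_k-\alpha p_k)\ge\epsilon\alpha^2d(\langle g_k,p_k\rangle).$$

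The manner of reduction is left open in [4]. We multiply by a fixed factor in $(0,1)$; this choice matters only in Theorem 2(a).

**Proposition 1.** (see [4]) *Let $H(x)\ge mI$ for all $x$, where $m>0$. Suppose that $\langle g_k,p_k\rangle>0$, $\|r_k\|\to0$ and*

$$(4)\quad \inf_k|\det D_k|>0.$$

*Then $x_k\to x^*$. If $\delta_1<1/(2\epsilon)$ and $\delta_2\le2\delta_1/(1+2\epsilon\delta_1)$, the convergence is superlinear.*

The last two inequalities imply $\epsilon\delta_2<\frac12$, which we assume throughout. From now on $y_k=x_{k-1}$, and the method starts from $n+1$ given points.

With unit steps this is the secant method of Wolfe [12], or Anderson acceleration with a full window of depth $n$. Its failure for specially placed starting points is classical (see [9, Ch. 11]). Stable variants enforce conditions like (4) (see [3] and [5]). Mai and Johansson [7] gave a cycling example in one variable. Quartz, Liu and De Sterck [11] constructed, for each depth at least two, a smooth map with arbitrarily small Lipschitz constant and a starting point from which the iterates escape to infinity. These two examples use no line search, whereas in ours (3) accepts every unit step.

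Convergence to a nonstationary point through the collapse of a simplex is known for the Nelder-Mead method, from a particular start [8]. Smooth bumps are a standard way to realize one prescribed run (see, for example, [6]). Our task is to control an open set of runs for infinitely many steps.

The *window* of step $k$ is $x_{k-n},\dots,x_k$. A unit step can be written as

$$(5)\quad x_{k+1}=\sum_j\lambda_j^kx_j,\qquad \sum_j\lambda_j^kg_j=0,\qquad \sum_j\lambda_j^k=1,$$

with sums over the window. This makes sense whenever the gradients in the window are affinely independent, even if the points are not. The step is *proper* if, in addition, $\lambda^k_{k-n}\ne0$, or equivalently if $g_{k-n+1},\dots,g_k$ are linearly independent. A proper step preserves the affine hull of the window.

Fix $\theta\in(0,\frac13)$ so small that $(1+\theta)^2/(2-2\theta)\le1-\epsilon\delta_2$. A step is *admissible* if

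$$(6)\quad \langle g_k-g_{k+1},p_k\rangle<(1+\theta)\langle g_k,p_k\rangle,\qquad p_k=x_k-x_{k+1}.$$

For the gradient $g=x$, a step from $x\neq0$ to $tx$ with $0\le t<1$ is admissible. Properness and admissibility are open conditions. For finitely many steps and a compact set of starts, they therefore survive small perturbations.

**Lemma 1.** *Let $\|H(x)-I\|\le\theta$ for all $x$. Suppose that a run of (5) lies in the ball $\|x\|\le\delta_1/4$, starts from affinely independent points, and has proper and admissible steps. Then $\det D_k\ne0$, $A_k$ is invertible, $\langle g_k,p_k\rangle>0$, and the method generates this run with $\alpha_k=1$.*

PROOF. All windows are affinely independent, which gives the first two assertions. Put $s=\langle g_k,p_k\rangle$. By (6), $(1-\theta)\|p_k\|^2<(1+\theta)s$. Hence $s>\|p_k\|^2/2$ and $d(s)/\|p_k\|^3\ge\delta_1/(2\|p_k\|)\ge1$. Moreover,
$$\varphi(x_k)-\varphi(x_{k+1})\ge s-\tfrac12(1+\theta)\|p_k\|^2\ge\epsilon\delta_2s\ge\epsilon d(s).\qquad\square$$

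Relations (5) and (6) are invariant under affine changes of the variable. Where $\nabla\varphi(x)=M(x-\xi)$, we may thus pass to the *normalized coordinates* $M^{1/2}(x-\xi)$.

We say that $\varphi$ has *centre* $c$ on a set if $\nabla\varphi(x)=x-c$ in a neighbourhood of it. If the centre at $x_j$ is $c_j$, then (5) gives

$$(7)\quad x_{k+1}=\sum_j\lambda_j^kc_j.$$

Subtracting $\chi(x)\langle c,x\rangle$ from $\varphi$, where the smooth cutoff $\chi$ equals one near a set, shifts the centre on that set by $c$. A change of $\varphi$ is called *small* if it is smooth and compactly supported, and its $C^r$ norm is below a bound, where $r$ and the bound are prescribed in advance. For fixed $\chi$, a shift by a sufficiently short vector is small.

The next lemma shows that small shifts can steer a run that lies in a hyperplane missing the centre.

**Lemma 2.** *Let $\ell$ be a linear functional on $R^N$, and let $\ell(z)=1$. Let $(x_0,\dots,x_N)$ range over a compact set of configurations in $\{\ell=1\}$ with $x_1,\dots,x_N$ affinely independent. Define $\mu$ by $\sum\mu_jx_j=0$, $\mu_0=1$. Let $c_0=tz$ and $c_j=o(t)$ for $j>0$, where $t\downarrow0$. Then the points $x_j-c_j$ are eventually affinely independent, and the barycentric coordinates $\lambda$ of the origin with respect to them satisfy, uniformly,*
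$$t\lambda-\mu\to0,\qquad \sum\lambda_jx_j\to z.$$

PROOF. The system for $\lambda$ is equivalent to $\sum\lambda_j(x_j-c_j)=0$, $\sum\lambda_j\ell(c_j)=1$. In the unknown $t\lambda$, it tends to the nonsingular system defining $\mu$. Finally, $\sum\lambda_jx_j=\sum\lambda_jc_j\to z$. $\square$

The *flag* of a basis $b=(b_1,\dots,b_n)$ consists of the subspaces $\operatorname{span}(b_{k+1},\dots,b_n)$. For $0<t\le1$, let $[b,t]$ denote the start $(b_1/t,\dots,b_n/t,x_0)$ with $x_0=0$, where the centre at each $b_i/t$ is the origin. For $0\le k\le n$ we have

$$(8)\quad A_kx_j=g_j-g_0\ \ (1\le j\le k),\qquad A_kb_i=b_i-tg_0\ \ (i>k),\qquad x_{k+1}=-A_k^{-1}g_0.$$

The first $n$ steps are proper if each system $x_1,\dots,x_k,b_{k+1},\dots,b_n$ is a basis and each $A_k$ is invertible. We take (8) and this criterion as definitions when $t=0$. Such runs depend continuously on $(b,t)$, and for $t=0$ they depend only on the flag of $b$.

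The following lemma refines the familiar finite termination of secant methods on linear problems (see [1]).

**Lemma 3.** *Let $J$ be symmetric and invertible, and let $e\in R^n$. Let $b$ range over a compact set of bases such that*

$$(9)\quad e,Je,\dots,J^{k-1}e,b_{k+1},\dots,b_n\quad\text{is a basis for }0\le k\le n.$$

*Let $\nabla\varphi(x)=x-\gamma Jx-se$ in a fixed neighbourhood of the origin, and put $\xi=s(I-\gamma J)^{-1}e$. Choose first $\gamma>0$ and then $s>0$ sufficiently small. Then, for all such $b$ and all $t\in[0,1]$, the first $n+1$ steps from $[b,t]$ are proper and admissible, and $x_{n+1}=\xi$. The flag of $(x_1-\xi,\dots,x_n-\xi)$ is uniformly as close as desired to that of $(Jb_1,\dots,Jb_n)$.*

PROOF. Write (8) in terms of $\hat x_j=x_j/s$ and $\hat\xi=\xi/s$. It extends continuously to $s=0$, and it suffices to treat that case.

Let $V_k=\operatorname{span}(e,\dots,J^{k-1}e)$, and let $P_k$ be the projection onto $V_k$ along $\operatorname{span}(b_{k+1},\dots,b_n)$. If $\hat x_1,\dots,\hat x_k$ span $V_k$, then $A_k=I-\gamma JP_k$. For $k<n$ this gives
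$$\hat x_{k+1}=\sum_{i=0}^k\gamma^iJ^ie+\gamma^{k+1}JP_kJ^ke+O(\gamma^{k+2})\in V_{k+1}\setminus V_k,$$
which continues the induction. Hence $A_n=I-\gamma J$ and $\hat x_{n+1}=\hat\xi$. For $k<n$ we also obtain
$$\hat\xi-\hat x_{k+1}=\gamma^{k+1}\big(J(I-P_k)J^ke+O(\gamma)\big).$$
The vector $(I-P_k)J^ke$ lies both in $J^ke+V_k$ and in $\operatorname{span}(b_{k+1},\dots,b_n)$. These $n$ vectors therefore form a basis with the same flag as $b$. This proves the assertion about flags and the properness of the last step. Each step multiplies the distance to $\xi$ by $O(\gamma)$, so it is admissible. $\square$

We now describe a block of steps that flattens the window. Number the current window $x_0,\dots,x_n$. Let $\Gamma$ be a hyperplane through the origin, with unit normal $f$ and $x_n\notin\Gamma$. Let the centre at $x_j$ be

$$(10)\quad c_j+\eta\nu_jf\quad(0\le j<3n),\qquad c_j-W_jf\quad(j\ge3n),$$

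where $c_j\in\Gamma$, $W_{3n}\ne0$, and $\eta$ is a parameter. By (7), the normal component of $x_j$ for $n<j\le3n$ is $\eta w_j$, where $w_{k+1}=\sum\lambda^k_j\nu_j$. For $n<j<3n$ the normal component of $g_j$ is $\eta W_j$, where we put $W_j=w_j-\nu_j$.

For $2n<k<3n$, divide the normal component of the equation $\sum\lambda_j^kg_j=0$ by $\eta$. We call the solution of the resulting equations at $\eta=0$ the *limit run*. If its linear systems are nonsingular, the runs depend continuously on $\eta$ and on all other data near it.

In the limit run, $x_j\in\Gamma$ for $j>n$. For $k\ge2n$, suppose that the $n$ points $x_j-c_j$, $k-n<j\le k$, are affinely independent. Let $\beta^k$ be the barycentric coordinates of the origin with respect to them, extended by zeros, and suppose that $\beta^k_{k-n+1}\ne0$. Put
$$h_k=\sum_j\beta_j^kW_j,$$
omitting the terms with $j<3n$ when $k\ge3n$. Solving first the equations within $\Gamma$ and then the normal equation, we find

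$$(11)\quad \lambda^{2n}=\beta^{2n},\qquad \lambda^{3n}=\beta^{3n-1},\qquad \lambda^k=\frac{h_k\beta^{k-1}-h_{k-1}\beta^k}{h_k-h_{k-1}}\quad(k>2n,\ k\ne3n).$$

The last formula is a Neville-Aitken recursion (compare [2]). The systems for $k=2n$ and $k=3n$ are nonsingular, and the others are nonsingular if $h_k\ne h_{k-1}$. For $k>2n$, the weight $\lambda^k_{k-n}$ is nonzero if $k=3n$ or $h_k\ne0$. Step $2n$ is not proper in the limit. It is proper for small $\eta>0$ if $h_{2n}\ne0$, because $g_{n+1},\dots,g_{2n}$ are then linearly independent.

Two definitions record the outcome of this block. A *site* $S$ consists of an affine hyperplane $\Pi$, affinely independent points $z_1,\dots,z_n\in\Pi$, a point $\xi\notin\Pi$, and an open ball $\Omega$ meeting $\Pi$. We require that, for the gradient $x-\xi$, the step from $z_n$ to any point of $\Omega$ be admissible.

Let $K$ be a compact set of affinely independent starts. A *trap* for $K$ at $S$, of accuracy $\rho$ and length $T$, is a family $\varphi+\eta\omega$ with $\omega\in C_c^\infty$ that has the following properties.

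1. For all small $\eta>0$, the runs from $K$ make proper steps up to $x_T$. As $\eta\to0$, their points converge uniformly on $K$, and the limit steps are admissible for $\varphi$.
2. The last $2n+2$ limit points lie in $\Pi$, and the last $n+1$ limit steps are proper steps for $\varphi$. The last $n$ limit points are within $\rho$ of $z_1,\dots,z_n$, respectively.
3. Let $X_k$ be the set of limit positions of $x_k$. The sets $X_{T-n},\dots,X_T,\bar\Omega$ are disjoint from one another and from the earlier $X_k$. The centre of $\varphi$ on them is $\xi$, and $\omega$ vanishes near them.

A sufficiently small change of $\varphi$ near $X_{T-n},\dots,X_T$ and inside $\Omega$ does not affect the earlier points. The limit run therefore stays in $\Pi$ and can be continued by (5). For finitely many further proper steps, the runs with small $\eta>0$ converge to it and have affinely independent windows.

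**Lemma 4.** *Let $n\ge2$, let $b^0$ be a basis, let $t^0\in\{0,1\}$, and let $\varphi$ have centre $0$ at the origin. Within any prescribed neighbourhood of the origin, one can make a small change of $\varphi$ and choose $\omega$ and a site $S$, in new normalized coordinates and with $\xi\in\Omega$, such that the following holds.*

*For every $\rho>0$ there is an open neighbourhood $U$ of $(b^0,t^0)$ such that $\varphi+\eta\omega$ is a trap at $S$ of accuracy $\rho$ for every compact set of starts $[b,t]$ with $(b,t)\in U$ and $t>0$. If $t^0=0$, then $U$ contains all $(b,0)$ whose flag is sufficiently close to that of $b^0$.*

PROOF. Take an invertible symmetric $J$ with simple spectrum and a cyclic vector $e$, and rotate both so that (9) holds for $b^0$. Apply Lemma 3 to $[b^0,t^0]$ and normalize the coordinates. Then $x_0,\dots,x_n$ are affinely independent, $x_1,\dots,x_n$ is a basis, and the centre at these points and at the origin is $0$.

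*Step 1. The targets.* Take $\Gamma\not\ni x_n$. Choose $v_{n+1},\dots,v_{2n-1}\in\Gamma$ so that any $n$ consecutive terms of $x_1,\dots,x_n,v_{n+1},\dots,v_{2n-1}$ form a basis. This is possible because each hyperplane to be avoided contains $x_n$, and so differs from $\Gamma$.

Fix cutoffs on small disjoint balls around $x_0,\dots,x_{n-1}$. Let $B\subset\Gamma^n$ be a closed ball, centred at zero, of shifts $c=(c_0,\dots,c_{n-1})$. Take $B$ so small that these shifts are small changes and that all the properties above, including properness and admissibility, hold for the perturbed points $z_j=x_j(c)$, $0\le j\le n$.

Choose *targets* in $\Gamma$ in the order
$$z_{n+1},\dots,z_{2n},\qquad \zeta_{2n},\dots,\zeta_{3n-1},\qquad z_{3n+2},\dots,z_{4n+1}.$$
Each is taken sufficiently short in terms of its predecessors, uniformly for $c\in B$. Their coordinates in a fixed basis of $\Gamma$ are taken algebraically independent over the rationals. For $n<k<2n$, the direction of $z_k$ is taken close to that of $v_k$. Put

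$$(12)\quad z_{2n+1}=\zeta_{2n},\qquad z_{k+1}=\tfrac12(\zeta_{k-1}+\zeta_k)\ \ (2n<k<3n),\qquad z_{3n+1}=\zeta_{3n-1}.$$

The only constraint that (12) imposes on the $z_j$ is

$$(13)\quad z_{3n+1}+2\sum_{i=1}^{n-1}(-1)^iz_{3n+1-i}+(-1)^nz_{2n+1}=0.$$

In particular, any $n$ consecutive points $z_j$ with $j>n$ can be varied freely in $\Gamma$.

*Step 2. The weights.* Put $W_{3n}=2a$ and $W_j=a$ for $j>3n$, where $a>0$. Consider the barycentric coordinates

- (i) of $z_{k+1}$ with respect to $z_{k-n},\dots,z_k$, for $n\le k<2n$;
- (ii) of $\zeta_k$ with respect to $z_{k-n+1},\dots,z_k$, for $2n\le k<3n$;
- (iii) of $z_{k+1}$ with respect to the points $z_j+W_jf$, $k-n\le j\le k$, for $3n<k\le4n$, where $W_j$ is read as $0$ for $j<3n$.

These coordinates do not depend on $a$. Each simplex involves only earlier targets. It is nondegenerate, and the first barycentric coordinate of the origin in it is nonzero. In (ii) the last coordinate is nonzero as well.

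For (i), these facts follow from the choice of directions and the shortness of the targets. For (ii), they follow from algebraic independence. For (iii), they follow from algebraic independence and $W_{3n}\ne W_{3n+1}$, except for nondegeneracy when $k=3n+1$. In that case (13) is the only affine dependence of the $z_j$, and the lifted points violate it because $W_{3n+1}-2W_{3n}\ne0$. The same coordinates remain nonzero when the origin is replaced by a sufficiently short target.

*Step 3. The centres.* Put $\tilde c_n=0$ and $\tilde c_j=0$ for $j>3n$. Require each target to equal the combination of the $\tilde c_j$ with its weights from Step 2. The first indices of these $3n$ equations run through $0,\dots,n-1,n+1,\dots,3n$, in this order. Back substitution therefore determines all $\tilde c_j\in\Gamma$.

Each $\tilde c_j$ is a linear combination of the target of its own equation and of later targets. The coefficient of a target does not depend on the targets after it. It also stays bounded when that target tends to zero and the earlier ones are fixed. Thus $\tilde c_j$ can be made smaller than any bound depending on the targets that precede its equation. Those targets, together with $c$, determine every simplex having a vertex with index $j$.

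Consequently we can arrange all of the following, uniformly for $c\in B$:

- The vector $(\tilde c_0,\dots,\tilde c_{n-1})$ lies in $B$.
- For $j>n$, the shift by $\tilde c_j$ with a cutoff in the ball of radius $\|z_j\|/10$ about $z_j$ is small, and these balls are disjoint.
- The simplices stay nondegenerate when the $\tilde c_j$ are subtracted from their vertices.
- The steps from $z_k$ to $z_{k+1}$, $k\ge n$, are admissible for the gradients $z_j-\tilde c_j$.

For disjointness and admissibility, note that $z_{2n+2}$ is nearly $z_{2n+1}/2$, while every other $z_{k+1}$ is much shorter than $z_k$.

The map $c\mapsto(\tilde c_0,\dots,\tilde c_{n-1})$ is continuous on $B$, so it has a fixed point by Brouwer's theorem. Take this point and put $c_j=\tilde c_j$ in (10). The weights of Step 2 now give the zero combination of the shifted vertices. Hence they are the $\lambda^k$ in (i) and (iii), and the $\beta^k$ in (ii).

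Put $\nu_j=0$ for $j<2n$. Since $\beta^k_k\ne0$, we can choose $\nu_{2n},\dots,\nu_{3n-1}$ successively so that $h_k=(-1)^k$ for $2n\le k<3n$. The corresponding shifts define $\omega$. By (11), (12) and induction, the limit run is $z_0,\dots,z_{4n+1}$.

*Step 4. The site.* Take $\Pi=\Gamma$, the points $z_{3n+2},\dots,z_{4n+1}$, and $\xi=-af$. Let $\Omega$ be a ball about the origin with radius much smaller than $\|z_{4n+1}\|$. Realize the centres with $j>3n$ by a single shift on the ball $\|x\|\le2\|z_{3n+1}\|$, cut off at radius $3\|z_{3n+1}\|$. For small $a$, the changes are small, these data form a site, and $\xi\in\Omega$. Normal components of gradients do not affect (6) for steps within $\Gamma$.

All systems of the limit run are nonsingular, and all steps are proper for small $\eta>0$. Continuity in $(b,t,\eta)$ now gives $U$. The last assertion holds because runs with $t=0$ depend only on the flag. $\square$

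The parameter $\eta$ must eventually be given a positive value, so a trap controls the runs for finitely many steps only. The next lemma renews the trap without any long step towards the centre. It is here that $n\ge3$ is needed.

**Lemma 5.** *Let $n\ge3$, and let a site $S$ and a bound for small changes be given. There are $\rho>0$ and a site $S'$, with $\bar\Omega'\subset\Omega$ and $\Omega'$ as small as desired, such that the following holds.*

*Every trap at $S$ of accuracy $\rho$ and length $T$ can be turned into a trap for the same starts at $S'$, of any prescribed accuracy and of length $T+3n+1$. This is done by fixing a small positive value of its parameter and making a small change inside $\Omega$ and close to $X_{T-n},\dots,X_T$. The new function $\omega$ is supported close to the latter sets. The old points move as little as desired, and the new points lie in $\Omega$.*

PROOF. Put $\xi=0$, and number the last window $x_0,\dots,x_n$.

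*Step 1. The new site.* Choose a segment in $\Pi\cap\Omega$ along which $\|x\|$ decreases at a positive rate and whose line avoids $z_n$. Take it so short that every forward step along it is admissible. Since $n\ge3$, some affine subspace $L\subset\Pi$ of dimension $n-2$ contains the segment but not $z_n$. Let $\Gamma=\operatorname{span}L$, so that $\Gamma\cap\Pi=L$.

Place distinct points $z_{n+1},\dots,z_{2n},\zeta_{2n},\dots,\zeta_{4n-1}$ along the segment in this order. Define the other $z_j$ by (12) and by
$$z_{k+1}=\zeta_{k-1}\quad(3n<k<4n-1),\qquad z_{4n}=\zeta_{4n-1}.$$
Then $z_{n+1},\dots,z_{4n}$ are distinct and in order. Perturb the chosen points slightly within $L$, keeping the steps admissible, so that the following hold.

(a) Any $n$ consecutive terms of $z_1,\dots,z_{2n-1}$ are affinely independent.

(b) For $2n\le k\le4n$, the points $z_{k-n+1},\dots,z_k$ have a unique affine dependence $\mu^k$ with first entry $1$. No nonempty proper subset of its entries has sum zero, and any $n-1$ of the points are affinely independent.

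Condition (a) can be met because each affine subspace to be avoided has dimension $n-2$ and contains $z_n\notin L$. Condition (b) can be met because any $n$ consecutive new points vary freely in $L$.

Choose $\rho$ so that (a), the relation $z_n\notin\Gamma$, and the admissibility of the step to $z_{n+1}$ persist when $z_1,\dots,z_n$ move by at most $2\rho$.

Take $\kappa<1$ close to $1$, and put $z_{4n+1}=\kappa z_{4n}$. Fix cutoffs on disjoint balls in $\Omega$ around $z_{n+1},\dots,z_{4n+1}$ and $\kappa^2z_{4n}$. Then choose $a>0$ so that the shifts by $-af$ with these cutoffs are small. The site $S'$ consists of $\Gamma$, the points $z_{3n+2},\dots,z_{4n+1}$, the centre $-af$, and a sufficiently small ball $\Omega'$ about $\kappa^2z_{4n}$.

*Step 2. The centres.* Given a trap, fix cutoffs close to $X_0,\dots,X_{n-1}$. For $\tau>0$, use (10) with
$$c_j=\tau^{j+1}z_{j+n+1},\qquad \nu_j=\tau^{j+1}(-\tau)^{j+n+1}\qquad(0\le j<n),$$
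$$c_j=\tau^j\zeta_{j+n-1}\quad(n<j\le3n),\qquad W_{3n}=a(1-\tau^{3n}/\kappa),\qquad W_j=a\quad(j>3n).$$
All other $c_j$ and $\nu_j$ are zero, and the centre on $\bar\Omega'$ is $-af$. Denote the parameter of the old trap by $\eta_0$ and the new parameter by $\eta$.

*Step 3. The run for $\eta_0=\eta=0$.* The points $x_0,x_1,\dots$ lie in $\Pi$, and those with $j>n$ lie in $L$. We show by induction that $x_{k+1}\to z_{k+1}$ as $\tau\to0$, for $n\le k<4n$. All limits are uniform over the starts.

For $n\le k<2n$ this follows from (a) and Lemma 2. That lemma also shows that these steps are proper, and that
$$W_j=(-\tau)^j(1+o(1))\quad(n<j\le2n).$$
For $2n<j<3n$ we have $W_j=0$, since the $\nu_i$ in the preceding window vanish.

For $2n\le k<4n$, condition (b) and Lemma 2 in $\Gamma$ give
$$\tau^{k-n+1}\beta^k\to\mu^k,\qquad \sum_j\beta_j^kx_j\to\zeta_k.$$
It follows that
$$h_k\to(-1)^{k-n+1}\qquad(2n\le k<3n),$$
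$$\tau^{k-n+1}h_k\to a\sum_{j\ge3n}\mu_j^k\ne0\qquad(3n\le k<4n-1),$$
$$h_{4n-1}\to a(1-1/\kappa)\ne0.$$
Thus the systems are nonsingular, and substitution in (11) gives $x_{k+1}\to z_{k+1}$. It also gives

$$(14)\quad |\lambda_k^k|\to\infty,\qquad \lambda_j^k=O(|\lambda_k^k|)\qquad(2n\le k<4n,\ k\ne3n).$$

Indeed, the coefficient of $\beta^{k-1}$ in (11) is bounded. The coefficient of $\beta^k$ has exact order $\tau$ when $3n<k<4n-1$, and has a nonzero limit in the other cases of (14).

*Step 4. Affine independence of $x_{3n+1},\dots,x_{4n}$ for $\eta_0>0$, $\eta=0$.* Define
$$u_{n+1}=\dots=u_{2n-1}=0,\qquad u_{2n}=1,\qquad u_{k+1}=\sum_{j>n}\lambda_j^ku_j\quad(2n\le k<4n).$$
First let $\eta_0=0$. Call $u_k$ *dominant* if it is nonzero and all earlier terms are $o(u_k)$ as $\tau\to0$. By (14), the terms $u_{2n},\dots,u_{3n}$ are dominant.

Since $\lambda^{3n}=\beta^{3n-1}$ and $\lambda^{3n-1}_{3n-1}/\beta^{3n-1}_{3n-1}\to\frac12$, we have $u_{3n+1}=(2+o(1))u_{3n}$. At step $3n+1$, the normal equation gives $\lambda^{3n+1}_{3n}=-(1+o(1))\lambda^{3n+1}_{3n+1}$. Hence
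$$u_{3n+2}=(1+o(1))\lambda^{3n+1}_{3n+1}u_{3n}$$
is dominant. By (14), so are all later terms.

Fix $\tau$ so small that the conclusions of Step 3 hold with the required accuracy and that $\sum_j\mu_ju_j\neq0$, where $\mu$ is the affine dependence of $x_{3n+1},\dots,x_{4n}$. The latter is possible by (b) and the dominance of $u_{4n}$. Let $\pi$ be an affine projection of $\Gamma$ onto $L$. The $n$ points $(\pi x_j,u_j)$, $3n<j\le4n$, are then affinely independent. By continuity they remain so for small $\eta_0>0$. Fix such an $\eta_0$.

The steps leading to $x_{2n}$ are now proper steps from an affinely independent start. Hence $x_{n+1},\dots,x_{2n}$ form an affine basis of $\Gamma$. Let $u$ be the affine function on $\Gamma$ that takes the values $u_j$ at these points. By (5) and $\lambda_n^{2n}=0$, we have $u(x_j)=u_j$ for all $n<j\le4n$. So $x_{3n+1},\dots,x_{4n}$ have affinely independent images under the affine map $(\pi,u)$, and are themselves affinely independent.

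*Step 5. The last step.* The gradients $g_j=x_j+af$, $3n<j\le4n$, form an affine basis of $\Gamma+af$. This hyperplane contains neither $g_{3n}$ nor the origin, so step $4n$ is proper. Its normal equation gives $\lambda^{4n}_{3n}=\kappa\tau^{-3n}$. By (7),
$$x_{4n+1}=\kappa\zeta_{4n-1}=z_{4n+1}.$$

All systems at $\eta=0$ are thus nonsingular. By the remarks after (11), all steps are proper for small $\eta>0$, and steps $3n,\dots,4n$ are proper at $\eta=0$. Admissibility, accuracy and disjointness hold once $\tau$ and then $\eta_0$ are small enough, because they hold for the points $z_j$ and for the old trap. We have obtained a trap at $S'$. $\square$

A start $(x_0,\dots,x_n)$ in the ball $\|x\|<\delta_1/4$ is called *regular* if its points are nonzero and affinely independent, and $x_1,\dots,x_n$ is a basis. Lebesgue almost every start in this ball is regular.

**Lemma 6.** *Let $n\ge2$, and let $\mathbb P$ be a Borel probability measure on the regular starts. There is a site $S$ with $\xi\in\Omega$ such that, for every $\rho>0$, there exist:*

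- *a compact set $K$ of regular starts with $\mathbb P(\operatorname{int}K)>1-\theta$;*
- *a smooth trap $\varphi+\eta\omega$ for $K$ at $S$ of accuracy $\rho$, in affine coordinates whose linear part is a multiple of a nearly orthogonal matrix.*

*Moreover, $\|H-I\|\le\theta/2$. The supports of $\varphi-\|x\|^2/2$ and $\omega$, the ball $\Omega$, and all computed points lie in a prescribed neighbourhood of the origin.*

PROOF. We may assume that $\mathbb P$ is invariant under orthogonal maps. Indeed, if the lemma holds for the orthogonal average of $\mathbb P$, then by Fubini's theorem some orthogonal image of the construction works for $\mathbb P$.

Apply Lemma 4 to $\|x\|^2/2$, with the standard basis and $t^0=0$. This gives $S$ and a family $\psi+\eta\omega$. Given $\rho$, it also gives $U$.

If the centre at all points of a regular start is the origin, the first step leads to the origin. It produces the window $[b,1]$ with $b=(x_1,\dots,x_n)$. The flag of $b$ is uniformly distributed. Hence, almost surely, each $\operatorname{span}(b_{k+1},\dots,b_n)$ is the graph of a linear map over the last $n-k$ coordinates. Restrict to a compact set of such starts whose interior has probability above $1-\theta$.

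As in subspace iteration, the matrix $J=\operatorname{diag}(N,N^2,\dots,N^n)$ reduces the norms of these linear maps by a factor of at least $N$. For large $N$, the flags of $Jb$ are therefore uniformly close to the standard flag. Take $e=(1,\dots,1)$, which is cyclic for $J$. Condition (9) is open and holds almost surely, so it holds on a smaller compact set $K$ with $\mathbb P(\operatorname{int}K)>1-\theta$.

Apply Lemma 3, with a cutoff whose support avoids all starting points of $K$. In the new normalized coordinates $y$, the runs reach a compact set of windows $[b',1]$ with $(b',0)\in U$. Near $y=0$, replace $\|y\|^2/2$ by $t^2(\psi+\eta\omega)(y/t)$. In the variable $y/t$ these windows are $[b',t]$, and $(b',t)\in U$ for small $t>0$.

This scaling does not enlarge the change of the Hessian. The steps into the two successive centres remain admissible, because the gradients there can be made arbitrarily small. $\square$

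## 3. The method without the determinant condition

We can now prove the main results. We say that a run *satisfies the remaining hypotheses* if it is infinite, $\|r_k\|\to0$, and at every step $\det D_k\ne0$, $A_k$ is invertible and $\langle g_k,p_k\rangle>0$. These are the hypotheses of Proposition 1 on the run, with (4) weakened to $\det D_k\ne0$.

**Theorem 1.** *Let $n\ge3$, $y_k=x_{k-1}$ and $\epsilon\delta_2<\frac12$. Let $\theta>0$, and let $\mathbb P$ be a Borel probability measure on the regular starts. Then there are a function $\varphi\in C^\infty(R^n)$, a point $\bar x$ and an open set $G$ of starts such that:*

1. *$\|H(x)-I\|\le\theta$ for all $x$, and $\varphi(x)=\|x\|^2/2$ outside a prescribed neighbourhood of the origin;*
2. *$\mathbb P(G)>1-\theta$;*
3. *every run from $G$ satisfies the remaining hypotheses and has $\alpha_k=1$ at every step;*
4. *every run from $G$ converges to $\bar x$, and $\nabla\varphi(\bar x)\ne0$.*

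PROOF. We may take $\theta$ as small as Section 2 requires. Take the site of Lemma 6. Replace its ball by a smaller ball $\Omega_1$ that meets $\Pi$ and whose closure avoids $\xi$, and call the resulting site $S_1$.

Repeated use of Lemma 5 gives sites $S_1,S_2,\dots$ and accuracies $\rho_1,\rho_2,\dots$, with $\bar\Omega_{j+1}\subset\Omega_j$ and $\operatorname{diam}\Omega_j\to0$. We prescribe the bound $2^{-j-3}\theta$ for the $C^{j+2}$ norm of the $j$-th change, measured in the coordinates of the sites.

Lemma 6 gives a compact set $K$ and a trap at $S_1$ of accuracy $\rho_1$. Lemma 5 turns it successively into traps at $S_j$ of accuracy $\rho_j$ and length $T_j\to\infty$. The sum of the changes converges in every $C^r$, and so defines a smooth function $\varphi$. Passing to the original coordinates enlarges Hessians by less than a factor of two, so assertion 1 holds. Put $G=\operatorname{int}K$.

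Each finite initial part of the runs is fixed after finitely many stages, and all later changes vanish near it. Hence the runs of (5) for $\varphi$ from $K$ are infinite, and their steps are proper and admissible. By Lemma 1, they are the runs of the method and $\alpha_k=1$.

The points with $T_j<k\le T_{j+1}$ are created in $\Omega_j$. Their finitely many later displacements can be taken small enough to keep them there. All runs therefore converge to the common point $\bar x$ of the balls, and $\|r_k\|\to0$.

The changes from Lemma 5 can all be supported away from the centre $\xi$ of $S_1$. Thus $\varphi$ is quadratic near $\xi$ and $x^*=\xi$. Since $\bar x\in\Omega_1$, we have $\bar x\ne x^*$. $\square$

**Corollary.** *Let $n\ge3$, $y_k=x_{k-1}$, $\epsilon\delta_2<\frac12$ and $\theta>0$. There are a $C^2$ function with $\|H-I\|\le\theta$ and radii $R_j\to0$ with the following property. If the $n+1$ starting points are independent and uniform in the ball of radius $R_j$ about $x^*$, then, with probability tending to one, the run satisfies the remaining hypotheses and converges to a nonoptimal point.*

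PROOF. The function of Theorem 1 is quadratic near its minimizer, and the runs from $K$ avoid a neighbourhood of that point. We can therefore repeat the construction in that neighbourhood, in normalized coordinates, without disturbing these runs.

At stage $j$, use the tolerance $2^{-j-2}\theta$ and the uniform distribution on a sufficiently small ball, of radius $R_j$, about the current minimizer $\xi_j$. Confine this change and all later ones to within $R_j/j$ of $\xi_j$. The sum converges in $C^2$, and Lemma 1 applies to all the runs constructed. Finally $\|x^*-\xi_j\|\le R_j/j$, so the proportion of volume shared by the balls of radius $R_j$ about $\xi_j$ and $x^*$ tends to one. $\square$

The restriction $n\ge3$ cannot be removed.

**Theorem 2.** *Let $n=2$, $y_k=x_{k-1}$ and $\epsilon\delta_2<\frac12$.*

*(a) Let $\varphi\in C^2$ and $H(x)\ge mI$ for all $x$, where $m>0$. Let the step-size be reduced by a fixed factor. Then every run that satisfies the remaining hypotheses converges to $x^*$.*

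*(b) Let $\theta>0$, let $\mathbb P$ be a Borel probability measure on the regular starts, and let $\Delta_k\to0$ be any positive sequence. Then there are $\varphi\in C^\infty(R^2)$, an open set $G$ and an index $k_0$ such that assertions 1-3 of Theorem 1 hold and every run from $G$ satisfies*
$$\|x_k-x^*\|\ge\Delta_k\qquad(k\ge k_0).$$

PROOF. (a) By (3), the values $\varphi(x_k)$ decrease after the start, so the run is bounded. Put $u_k=r_k/\|r_k\|$. From (2), $\|r_k\|\to0$ and the uniform continuity of $H$ on bounded sets, we obtain
$$(A_k-H(x_k))u_k\to0,\qquad (A_k-H(x_k))u_{k-1}\to0.$$

Write $u_{k+1}=p_k/\|p_k\|=a_ku_k+b_ku_{k-1}$. Then $|a_k|\le1+|b_k|$ and
$$|\det D_{k+1}|=|b_k|\,|\det D_k|.$$
Since $0<|\det D_k|\le1$, we have $|b_k|\le2$ for infinitely many $k$. Along these indices,
$$g_k=A_kp_k=H(x_k)p_k+o(\|p_k\|).$$

For large such $k$, the vectors $p_k$ are therefore bounded and $s_k=\langle g_k,p_k\rangle\ge m\|p_k\|^2/2$. In particular, $\bar\alpha_k$ is bounded away from zero. Let $M$ bound $\|H\|$ on the segments $[x_k,x_k-p_k]$. For $0<\alpha\le1$,
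$$\varphi(x_k)-\varphi(x_k-\alpha p_k)\ge\alpha s_k(1-\alpha M/m).$$
So (3) holds whenever $\alpha\le(\epsilon\delta_2+M/m)^{-1}$, and $\alpha_k$ is bounded away from zero along these indices. Since $\alpha_kp_k=r_{k+1}\to0$, it follows that $p_k\to0$ and $g_k\to0$ along them. Monotonicity and strong convexity now give $x_k\to x^*$.

(b) Again take $\theta$ small. We first choose a sequence of sites with $\xi_j\in\Omega_j$, beginning with the site $S_1$ of Lemma 6.

Given $S_j$, choose three distinct points $z_3,z',z''$ of $\Pi_j\cap\Omega_j$. Take them on one side of the foot of the perpendicular from $\xi_j$ to the line $\Pi_j$, approaching it in this order. Every forward step on the segment $[z_3,z'']$ is admissible. Let $B_j\subset\Omega_j$ be a closed ball about $\xi_j$ that misses $\Pi_j$.

Apply Lemma 4 inside $B_j$, with origin $\xi_j$, $t^0=1$ and $b^0=(z'-\xi_j,z''-\xi_j)$. This gives $S_{j+1}$. Take the change so small that the step from $z''$ to $\xi_j$ remains admissible. Choose $\rho_j$ so small that, in a trap at $S_j$ of this accuracy, the last two points are distinct and the step to $z_3$ is admissible.

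Lemma 6 gives $K$ and a trap at $S_1$ of accuracy $\rho_1$. Suppose that we have a trap at $S_j$ of accuracy $\rho_j$, and number its last window $x_0,x_1,x_2$. For any $N\ge5$, place distinct points $z_3,\dots,z_N$ in order along the segment, with $z_{N-1}=z'$ and $z_N=z''$.

For $0\le i\le N-3$, shift the centre at $x_i$ by $\tau^{i+1}(z_{i+3}-\xi_j)$. The cutoff is placed near $X_i$ if $i\le2$, and near $z_i$ otherwise. By Lemma 2, for small $\tau$ the limit run makes proper and admissible steps and follows $z_3,\dots,z_N$ as closely as desired. Fix $\tau$, and then a small $\eta>0$.

The last three points are now affinely independent, and the centre at each of them is $\xi_j$. The next step is proper and lands exactly at $\xi_j$. Relative to this point, the new window is $[b,1]$ with $b$ as close to $b^0$ as desired. All earlier points lie outside $B_j$. Lemma 4 therefore gives a trap for $K$ at $S_{j+1}$ of accuracy $\rho_{j+1}$.

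Take the changes summable in every $C^r$. As in Theorem 1, we obtain a smooth $\varphi$ for which assertions 1-3 hold with $G=\operatorname{int}K$. Here $\|r_k\|\to0$ follows as in [4], since
$$\|r_{k+1}\|^3\le\alpha_k^2d(\langle g_k,p_k\rangle)\le\big(\varphi(x_k)-\varphi(x_{k+1})\big)/\epsilon.$$

We have $\xi_l\in B_j$ for $l\ge j$, and $\nabla\varphi(\xi_l)\to0$. Hence $x^*\in B_j$ for every $j$. Let $2R_j$ be the distance from $B_j$ to $\Pi_j$ in the original coordinates. Let $N_j$ be the index, in the whole run, of the iterate near $z''$ at stage $j$. If the parameters $\eta$ are small enough, then $\|x_{N_j}-x^*\|\ge R_j$. Monotonicity and $\|H-I\|<\frac13$ give
$$\|x_k-x^*\|\ge R_j/2\qquad(2\le k\le N_j).$$

All the numbers $R_j$ were fixed before any of the numbers $N$ was chosen. We can therefore take $N_j$ so large that $\Delta_k\le R_{j+1}/2$ for all $k\ge N_j$. The assertion follows with $k_0=N_1$. $\square$

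## REFERENCES

[1] J.G.P. BARNES, *An algorithm for solving nonlinear equations based on the secant method*, Comput. J. 8 (1965), 66-72.

[2] C. BREZINSKI, *A general extrapolation algorithm*, Numer. Math. 35 (1980), 175-187.

[3] O. BURDAKOV and A. KAMANDI, *Multipoint secant and interpolation methods with nonmonotone line search for solving systems of nonlinear equations*, arXiv:1712.01142.

[4] N.I. ĐURANOVIĆ-MILIČIĆ, *A modification of an optimization method* (received 18 October 1993).

[5] W.B. GRAGG and G.W. STEWART, *A stable variant of the secant method for solving nonlinear equations*, SIAM J. Numer. Anal. 13 (1976), 889-903.

[6] B. LIU, C. LI and Z. WEN, *The minimum Q-order of BFGS with exact line search is one*, arXiv:2609.00596.

[7] V.V. MAI and M. JOHANSSON, *Anderson acceleration of proximal gradient methods*, Proc. 37th International Conference on Machine Learning, 2020.

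[8] K.I.M. McKINNON, *Convergence of the Nelder-Mead simplex method to a nonstationary point*, SIAM J. Optim. 9 (1998), 148-158.

[9] J.M. ORTEGA and W.C. RHEINBOLDT, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[10] B.N. PŠENIČNIJ and J.M. DANILIN, *Čislennie metodi v ekstremalnih zadačah*, Nauka, Moskva, 1975.

[11] T. QUARTZ, J. LIU and H. DE STERCK, *On the global convergence of Anderson acceleration*, arXiv:2612.02735.

[12] P. WOLFE, *The secant method for simultaneous nonlinear equations*, Comm. ACM 2, no. 12 (1959), 12-13.
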